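# Truncation preserves admissibility: absolute error loss and strictly monotone likelihood ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a continuous or integer-valued observation have positive densities, continuous in a real parameter, with strictly monotone likelihood ratio. If the parameter space is a compact interval, the admissible estimators for absolute error loss are exactly the nondecreasing ones. These remain admissible for concave losses. On an arbitrary interval, a nondecreasing estimator with finite risk is inadmissible for absolute error if and only if it can be improved by pulling in one tail, arbitrarily far out. Hence an admissible estimator with finite risk stays admissible when it and the parameter space are truncated to a closed subinterval. Critical tail constants are found for strictly log-concave location families and for the Poisson family.

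## List of symbols

| | |
|---|---|
| $\Theta$; $\alpha,\beta$ | parameter interval; its ends |
| $A$ | action space, the closure of $\Theta$ |
| $X$, $\mathcal X$, $f$ | observation, sample space, density |
| $\delta$; $d$ | behavioral rule; nonrandomized rule |
| $L$, $R$ | loss, risk |
| $\Delta_t(\theta)$ | $\Pr_\theta(\delta>t)-\Pr_\theta(d>t)$ |
| $k_t$ | separating likelihood at level $t$ |
| $S$ | potential of $\delta$ relative to $d$ |

## 1. Introduction

When a parameter is known to lie in a subinterval of its natural range, the obvious estimator is a good unrestricted estimator, trimmed to that subinterval. Warner's randomized response design [15] is the standard case. There $X\sim B(n;\theta)$ with $1-P\le\theta\le P$, and the maximum likelihood estimator (MLE) is the trimmed sample proportion.

The source paper [S] shows that for squared error loss and $P<1$ this rule is inadmissible, as are many other rules that reach the border. It then asks whether the same holds for every convex loss. Its Example 5.16 gives an exception: absolute error with $n=1$. The present investigation shows that this exception is an instance of a general law, and determines the admissible rules.

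Assume positive densities, continuous in $\theta$, with strictly monotone likelihood ratio (Section 2.1). The following will be proved for absolute error loss and its asymmetric versions.

1. On a compact interval, a rule is admissible if and only if it is a nondecreasing function of $X$ (Corollary 3.5). Such a rule beats any given competitor at some parameter value, for all concave losses at once (Theorem 3.4).
2. On any interval, a nondecreasing rule with finite risk is inadmissible if and only if it can be improved by moving only its extreme values inward, at a single end (Theorem 4.3).
3. Among rules with finite risk, admissibility is preserved by truncation, by monotone changes away from the ends, and by further monotone shrinkage (Corollaries 4.4 and 4.5).

Section 2 contains preliminaries, Section 3 treats compact intervals and Section 4 arbitrary ones. At an open end the criterion is not a closed formula. Section 5 makes it explicit for the binomial family and, apart from borderline cases, for location and Poisson families.

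Earlier work is of two kinds. Karlin and Rubin [11] and Brown, Cohen and Strawderman [5] showed that nothing is lost by using monotone procedures. In the converse direction, Karlin [10] proved admissibility of monotone procedures in certain problems with finitely many actions, including an analogue of absolute error, under total positivity of higher order. Here order two suffices and the actions form an interval.

The second kind concerns border rules. Their inadmissibility for squared error was developed by Moors [13] and by Charras and van Eeden [6]. For absolute error, Iwasa and Moritani [9] proved the MLE of a bounded normal mean admissible. Kucerovsky et al. [12] extended this to symmetric log-concave location families, and showed that on a half-line the MLE is generalized Bayes. Barnes, Dytso and Poor [1] represented increasing functions, under a summability condition, as Poisson posterior medians. These results construct priors in particular models. Sections 3 and 4 use no prior at all.

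## 2. Statistical decision theory

### 2.1. General

Let $\Theta$ be an interval with ends $-\infty\le\alpha<\beta\le\infty$, and let $A$ be its closure in $\mathbb R$. The observation has density $f(x|\theta)$ with respect to $\mu$. The standing assumptions are:

- **(A1)** $\mathcal X$ is an open interval with Lebesgue measure, or a set of at least two consecutive integers with counting measure.
- **(A2)** $f(x|\theta)$ is positive, and continuous in $\theta$.
- **(A3)** For $x<x'$, the ratio $f(x'|\theta)/f(x|\theta)$ is strictly increasing in $\theta$.

They hold for the sufficient statistic in the usual one-parameter exponential families. They survive any continuous, strictly increasing reparametrization, so any such function of $\theta$ may be the estimand.

A behavioral rule assigns to each $x$ a distribution on $A$. Rules that agree $\mu$-almost everywhere are identified. As in [S], a rule *dominates* another if its risk is nowhere larger, and does so *strictly* if its risk is also somewhere smaller. Admissibility always refers to the class of all behavioral rules. A *monotone rule* is a nonrandomized nondecreasing one.

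**Definition 2.1.** A loss is *concave* if
$$L(\theta,a)=W_+((a-\theta)^+)+W_-((\theta-a)^+),$$
where $W_\pm$ are continuous, concave and strictly increasing on $[0,\infty)$, with $W_\pm(0)=0$. It is *linear* if $W_+(v)=(1-\gamma)v$ and $W_-(v)=\gamma v$ for some $\gamma\in(0,1)$.

Up to a factor, absolute error is the linear loss with $\gamma=1/2$. Put $w(\theta,t)=W_+'(t-\theta)$ for $t>\theta$ and $w(\theta,t)=W_-'(\theta-t)$ for $t<\theta$, using right derivatives. This weight is positive and does not increase as $t$ moves away from $\theta$. By Fubini's theorem,
$$R(\theta,\delta)=\int_\theta^\infty w(\theta,t)\Pr\nolimits_\theta(\delta>t)\,dt+\int_{-\infty}^\theta w(\theta,t)\Pr\nolimits_\theta(\delta\le t)\,dt.\tag{2.1}$$
For a linear loss put $\sigma(v)=1\{v>0\}-\gamma$. Then for $h\ge0$,
$$L(\theta,a)-L(\theta,a-h)=\int_{a-h}^a\sigma(t-\theta)\,dt,\tag{2.2}$$
and this is nondecreasing in $a$.

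**Lemma 2.2.** Let $g\ge0$ be nonincreasing on $(p,q)$, where $q\le\infty$. Suppose that $gv$ is integrable, and that $v$ is integrable on $(p,r)$ with $\int_p^rv\ge0$ for each $r\in(p,q)$. Then $\int_p^q gv\ge0$. The inequality is strict if $g>0$ and $\liminf_{r\uparrow q}\int_p^rv>0$. The mirror statement holds for nondecreasing $g$ and the integrals $\int_r^qv$.

*Proof.* We have $\int gv=\int_0^\infty\big(\int_{\{g>\lambda\}}v\big)d\lambda$. Each nonempty set $\{g>\lambda\}$ is an interval starting at $p$. If $g>0$, its right end tends to $q$ as $\lambda\downarrow0$. ∎

### 2.2. Monotone rules

The next lemma is the classical half of the characterization [5, 11]. A proof in the present setting is included.

**Lemma 2.3.** For a linear loss, every rule $\delta$ with finite risk is dominated by a monotone rule $d$, strictly unless $\delta=d$.

*Proof.* Put $Y=X$ in the continuous case. In the discrete case put $Y=X+U$, with $U$ independent and uniform on $(0,1)$. For $t\in(\alpha,\beta)$ let $y_t$ be the point in the extended closure of the range of $Y$ with $\Pr_t(Y>y_t)=\Pr_t(\delta>t)$.

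By (A3) and the Neyman–Pearson lemma, $\Pr_\theta(Y>y_t)-\Pr_\theta(\delta>t)$ has the strict sign of $\theta-t$, unless the two events have almost surely the same conditional probability given $X$. In particular, for $s<t$,
$$\Pr\nolimits_t(Y>y_s)\ge\Pr\nolimits_t(\delta>s)\ge\Pr\nolimits_t(Y>y_t),$$
so $y_s\le y_t$.

Let $e(y)=\sup\{t:y_t<y\}$, with $\sup\emptyset=\alpha$. This function is nondecreasing, and $\{e(Y)>t\}\subset\{Y>y_t\}\subset\{e(Y)\ge t\}$. By (2.1), $e(Y)$ dominates $\delta$, strictly unless it is the same behavioral rule. In particular it is finite.

Now take $d(x)=E[e(Y)\mid X=x]$, which is monotone. It dominates $e(Y)$ by Jensen's inequality. If $e(Y)$ is nondegenerate given some $x$, the inequality is strict at $\theta=d(x)$. ∎

## 3. Admissible rules in truncated parameter spaces

Formula (2.1) presents an estimator as a family of one-sided tests, one for each level $t$. For a monotone rule, none of these tests can be improved separately. The difficulty is that a gain at one level might pay for a loss at another. The first lemma supplies a common scale on which the levels can be compared.

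Fix a nonconstant monotone rule $d$. Put $a_0=\inf d$, $a_1=\sup d$ and $J=(a_0,a_1)$. Let $\bar J$ be the closure of $J$ in $\Theta$.

**Lemma 3.1.** There are positive continuous functions $k_t$ on $\Theta$, for $t\in J$, with the following properties.

(i) For each $t$ and almost every $x$, the ratio $f(x|\theta)/k_t(\theta)$ is strictly decreasing in $\theta$ if $d(x)\le t$, and strictly increasing if $d(x)>t$.

(ii) For each $\theta$, the function $t\mapsto k_t(\theta)$ is nondecreasing for $t\le\theta$ and nonincreasing for $t\ge\theta$.

*Proof.* Let $c(t)=\sup\{x:d(x)\le t\}$, which lies in $\mathcal X$. In the continuous case put $\ell_t(\theta)=\log f(c(t)|\theta)$. In the discrete case let $\ell_t(\theta)$ be the average of $\log f(c(t)|\theta)$ and $\log f(c(t)+1|\theta)$. By (A3), every positive multiple of $e^{\ell_t}$ satisfies (i), and $\ell_t-\ell_s$ is nondecreasing in $\theta$ for $s<t$.

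It remains to choose the multiples. For $s<t$ define
$$\nu(s,t)=\sup\sum_i(\ell_{t_i}-\ell_{t_{i-1}})(t_{i-1}),$$
where the supremum is over partitions $s=t_0<\dots<t_r=t$. Refining a partition does not decrease the sum, and
$$(\ell_t-\ell_s)(s)\le\nu(s,t)\le(\ell_t-\ell_s)(t).$$
So $\nu$ is finite and additive, and $\nu(s,t)=\nu_t-\nu_s$ for suitable numbers $\nu_t$. Put $k_t=\exp(\ell_t-\nu_t)$. For $s<t$, the function $\log(k_t/k_s)$ is nondecreasing, nonpositive at $s$ and nonnegative at $t$. This gives (ii). ∎

The choice of $\nu$ is the construction that makes a monotone allocation incentive compatible in mechanism design; compare Rochet [14].

Let $\delta$ be any rule. Put $\phi_t(x)=\Pr(\delta>t\mid X=x)$, and for $t\in J$ put
$$V(t,\theta)=\frac{\Delta_t(\theta)}{k_t(\theta)}=\int\big(\phi_t(x)-1\{d(x)>t\}\big)\frac{f(x|\theta)}{k_t(\theta)}\,\mu(dx).$$
Let $Q$ be the set of real $t$ for which $\phi_t$ and $1\{d>t\}$ are not almost everywhere equal. By Fubini's theorem, $\delta\ne d$ if and only if $Q$ has positive Lebesgue measure.

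The first factor of the integrand is nonnegative where $d\le t$ and nonpositive elsewhere. Lemma 3.1(i) therefore gives:
$$V(t,\cdot)\text{ is strictly decreasing if }t\in Q,\text{ and zero otherwise.}\tag{3.1}$$

**Definition 3.2.** Fix $t_0\in J$ and put $u(t)=V(t,t)$. The *potential* of $\delta$ relative to $d$ is $S(t)=\int_{t_0}^tu$.

The function $V$ is measurable in $t$ and continuous in $\theta$, so $u$ is measurable. Moreover $|u(t)|\le1/k_t(t)\le1/k_{t_0}(t)$. Hence $S$ is defined and locally Lipschitz on all of $\bar J$.

**Lemma 3.3.** Let $\delta\ne d$, and suppose that $S$ attains its minimum over $\bar J$ at $\theta^*$. Then $R(\theta^*,\delta)>R(\theta^*,d)$ for every concave loss with $R(\theta^*,d)<\infty$.

*Proof.* We may assume that both risks are finite. By (2.1), their difference is
$$\int\operatorname{sgn}(t-\theta^*)\,w(\theta^*,t)\,\Delta_t(\theta^*)\,dt .$$
Cut the line at $a_0,\theta^*,a_1$. It suffices to show that each piece contributes a nonnegative amount, and a positive amount if it meets $Q$ in positive measure.

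For $t>a_1$ we have $\Delta_t=\Pr(\delta>t)$, and for $t<a_0$ we have $\Delta_t=-\Pr(\delta\le t)$. This settles the outer pieces.

For $\theta^*<r<a_1$,
$$\int_{\theta^*}^rV(t,\theta^*)\,dt=S(r)-S(\theta^*)+\int_{\theta^*}^r\big[V(t,\theta^*)-V(t,t)\big]dt .$$
Here $S(r)\ge S(\theta^*)$. By (3.1) the last integrand is nonnegative, and positive on $Q$. Apply Lemma 2.2 with $v=V(\cdot,\theta^*)$ and the positive nonincreasing weight $g(t)=w(\theta^*,t)k_t(\theta^*)$.

For $a_0<r<\theta^*$, similarly,
$$-\int_r^{\theta^*}V(t,\theta^*)\,dt=S(r)-S(\theta^*)+\int_r^{\theta^*}\big[V(t,t)-V(t,\theta^*)\big]dt,$$
and the mirror statement applies. ∎

**Theorem 3.4.** Assume (A1)–(A3). Let $d$ be a monotone rule with values in a compact subinterval of $\Theta$, and let $\delta\ne d$ be any rule. Then there is a $\theta^*\in\Theta$ such that
$$R(\theta^*,d)<R(\theta^*,\delta)\quad\text{for every concave loss.}$$

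*Proof.* If $d$ is constant, take its value for $\theta^*$. Otherwise $\bar J$ is compact, so $S$ has a minimum and Lemma 3.3 applies. ∎

Together with Lemma 2.3 this gives a minimal complete class.

**Corollary 3.5.** Assume (A1)–(A3) and let $\Theta$ be compact. For a linear loss, a rule is admissible if and only if it is monotone. Every monotone rule is admissible for every concave loss.

**Lemma 3.6.** In the truncated binomial problem with $n\ge1$, $\frac12<P<1$ and loss $|a-\theta|^s$, $s>0$, the MLE is admissible if and only if $s\le1$.

*Proof.* For $s\le1$ apply Corollary 3.5. For $s>1$ the familiar border argument (compare [6]) applies. Move the estimates at $x=0$ and $x=n$ inward by a small $\varepsilon$. At each of the two points the loss rises by at most $\varepsilon^s$. One of the two estimates is at distance at least $P-\frac12$ from $\theta$, and there the loss falls by at least $c\varepsilon$, with $c>0$ independent of $\theta$. So the risk changes by at most $\varepsilon^s-c\varepsilon(1-P)^n<0$. ∎

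The next examples show that the assumptions on the family and on the loss are both needed.

**Example 3.7.** Take a discrete family satisfying (A2), and absolute error loss. Suppose that for some $x<x'$ and $p<q$ the ratio $r(\theta)=f(x'|\theta)/f(x|\theta)$ has $r(p)>c>r(q)$. On $\Theta=[p,q]$, consider the monotone rule equal to $p$ up to $x$ and to $q$ beyond $x$. Raise its value at $x$ by $c\varepsilon$ and lower its value at $x'$ by $\varepsilon$.

For small $\varepsilon$, the risk changes by at most $\varepsilon f(x|\theta)(c-r(\theta))<0$ near $p$, and by at most $\varepsilon f(x|\theta)(r(\theta)-c)<0$ near $q$. In between, both changes help. So a single reversal of the likelihood ratio produces an inadmissible monotone rule.

**Example 3.8.** Let the loss be $W(|a-\theta|)$, with $W$ convex and strictly increasing, $W(0)=0$ and $W'(0+)<W'(l-)$. Let $\Theta=[0,l]$, and let $X$ be Bernoulli with mean $\frac12+\eta(\theta-l/2)$, for small $\eta>0$. Move both values of the rule $lX$ inward by $\varepsilon$. Within $\varepsilon$ of an end, the risk changes by at most
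$$(\tfrac12+\eta l)W(\varepsilon)-(\tfrac12-\eta l)\,\varepsilon W'(l-2\varepsilon),$$
which is negative for small $\eta$ and $\varepsilon$. Elsewhere both changes help. Thus absolute error is, up to a factor, the only such convex loss for which monotone rules on compact intervals are always admissible.

## 4. Rules dominating a monotone rule

In this section $\Theta$ is any interval and the loss is linear. A monotone rule may now be inadmissible; an example is $X+1$ for a normal mean under absolute error. It will be shown that this can happen in only one way.

**Definition 4.1.** A monotone rule $d$ with finite risk is *excessive at $\beta$* if for every $T\in(\alpha,\beta)$ it is dominated by a nonrandomized rule $d^*\ne d$ with
$$\min(d,T)\le d^*\le d.\tag{4.1}$$
Being *excessive at $\alpha$* is defined in the same way, with $d\le d^*\le\max(d,T)$.

A rule $d^*\ne d$ satisfying (4.1) has strictly smaller risk than $d$ at every $\theta\le T$. So excessive rules are inadmissible. If $\beta\in\Theta$, such a $d^*$ has strictly larger risk at $\beta$. So no rule is excessive at an end that belongs to $\Theta$.

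**Lemma 4.2.** Let $d$ be monotone with finite risk, and let $d'\le d$ be real-valued. Suppose that $R(\theta,d')\le R(\theta,d)$ for all $\theta$ near $\beta$, and that $\mu(d'<d,\ d>T)>0$ for every $T<\beta$. Then $d$ is excessive at $\beta$.

*Proof.* It suffices to consider $T$ near $\beta$. Put $d^*=\max(d',\min(d,T))$. Its loss is at most that of $d'$ when $\theta\ge T$, and at most that of $d$ when $\theta\le T$. ∎

**Theorem 4.3.** Assume (A1)–(A3) and a linear loss. A rule with finite risk is admissible if and only if it is monotone and excessive at neither end.

*Proof.* Necessity follows from Lemma 2.3 and the remark after Definition 4.1.

Conversely, let $d$ be monotone and inadmissible, with finite risk. By Lemma 2.3, a monotone rule $d'\ne d$ dominates it. If $d$ is constant, its value is an end of $\Theta$ by Theorem 3.4, and Lemma 4.2 or its mirror image applies.

Otherwise form the potential $S$ of $d'$ relative to $d$, and put $m=\inf S\ge-\infty$. By Lemma 3.3 this infimum is not attained. So it is approached at an end of $J$ that is not in $\Theta$. By symmetry we may assume that
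$$a_1=\beta\notin\Theta,\qquad S>m\text{ on }J,\qquad\liminf_{t\uparrow\beta}S(t)=m.$$
Fix $T\in J$. We construct $d^*$ by keeping the changes that $d'$ makes only at those high levels where $S$ reaches a new minimum.

*(a) The low levels can be discarded.* We claim that there is a $T_1\in(T,\beta)$ with
$$\int_{-\infty}^{T_1}\Delta_t(\theta)\,dt\le0\quad\text{for all }\theta\ge T_1.\tag{4.2}$$

First let $m=-\infty$. Put $C=E_T(T-d)^+/k_T(T)$, which is finite. For $\theta\ge T$, Lemma 3.1(i) gives
$$\int_{-\infty}^T\Delta_t(\theta)\,dt=E_\theta[\min(d',T)-\min(d,T)]\le E_\theta(T-d)^+\le Ck_T(\theta).$$
Let $T_1$ be the first point after $T$ where $S=S(T)-C-1$. For $\theta\ge T_1$, (3.1) gives
$$\int_T^{T_1}\Delta_t(\theta)\,dt\le-(C+1)k_T(\theta)+\int_T^{T_1}[k_t(\theta)-k_T(\theta)]u(t)\,dt .$$
The last integral is nonpositive by Lemma 2.2, since $\int_r^{T_1}u\le0$ for $T\le r\le T_1$. This proves (4.2).

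Now let $m$ be finite. As $S$ is not constant, there are $s<T_0$ in $J$, with $T_0>T$, such that $Q\cap(s,T_0)$ has positive measure. By (3.1),
$$\eta=\int_s^{T_0}[u(t)-V(t,T_0)]\,dt>0 .$$
Choose $y>m$ below both $m+\eta$ and $\min_{[s,T_0]}S$. Let $T_1$ be the first point after $s$ where $S=y$, so that $T_1>T_0$. For $\theta\ge T_1$ and $a_0<r<T_1$,
$$\int_r^{T_1}V(t,\theta)\,dt\le y-S(r)-\eta\,1\{r\le s\}\le0 .$$
Lemma 2.2, with weight $k_t(\theta)$, gives $\int_{a_0}^{T_1}\Delta_t(\theta)dt\le0$. Since $\Delta_t\le0$ for $t<a_0$, (4.2) follows.

*(b) The excursions of $S$ can be discarded.* Put
$$K=\{t\in[T_1,\beta):S(t)=\min\nolimits_{[T_1,t]}S\}.$$
This set is closed in $[T_1,\beta)$, contains $T_1$, and has points arbitrarily near $\beta$. Its complement in $[T_1,\beta)$ consists of countably many gaps $(p,q)$. Each has $p,q\in K$, and $S\ge S(p)=S(q)$ on it.

If $\theta\le p$, then $\int_p^rV(t,\theta)dt\ge S(r)-S(p)\ge0$ throughout the gap. So $\int_p^q\Delta_t(\theta)dt\ge0$ by Lemma 2.2. If $\theta\ge q$, the mirror argument gives $\int_p^q\Delta_t(\theta)dt\le0$. Together with (4.2), this shows that for $\theta\in K$,
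$$D(\theta):=\int_K\sigma(t-\theta)\Delta_t(\theta)\,dt\le R(\theta,d')-R(\theta,d)\le0.\tag{4.3}$$

*(c) The remaining changes point inward.* Almost everywhere on $K$ we have $u=S'\le0$. The sets $\{d'>t\}$ and $\{d>t\}$ are nested, because both rules are monotone. Hence, for almost every $t\in K$ and all $\theta$,
$$\Delta_t(\theta)=-\Pr\nolimits_\theta(G_t),\qquad G_t=\{x:d'(x)\le t<d(x)\}.$$
For $q<r$ in $K$ we have $\int_{K\cap[q,r]}u=S(r)-S(q)$, which is negative for $r$ near $\beta$. Therefore
$$\int_{K\cap[q,\beta)}\Pr\nolimits_\theta(G_t)\,dt>0\quad\text{for all }q\in K\text{ and all }\theta.\tag{4.4}$$

*(d) The inequality $D\le0$ holds on all of $\Theta$.* For $\theta\le T_1$ it follows from (c), and for $\theta\in K$ it is (4.3). Let $\theta$ lie in a gap $(p,q)$. On $[p,q]$ we have $D=D_1-D_2$, where
$$D_1(\theta)=\gamma\int_{K\cap[T_1,p]}\Pr\nolimits_\theta(G_s)\,ds,\qquad D_2(\theta)=(1-\gamma)\int_{K\cap[q,\beta)}\Pr\nolimits_\theta(G_t)\,dt.$$
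For $s<t$, the set $G_s\setminus G_t$ lies to the left of $G_t$, and $G_t\setminus G_s$ lies to the right of $G_s$. So the $\Pr_p$-average of the increasing function $f(x|\theta)/f(x|p)$ over $G_s$ is at most its average over $G_t$. That is,
$$\Pr\nolimits_\theta(G_s)\Pr\nolimits_p(G_t)\le\Pr\nolimits_p(G_s)\Pr\nolimits_\theta(G_t),$$
which also holds if either set is null. Integrating, and using (4.3) at $p$, we get
$$D_1(\theta)D_2(p)\le D_1(p)D_2(\theta)\le D_2(p)D_2(\theta).$$
By (4.4), $D_2(p)>0$. Hence $D(\theta)\le0$.

*(e) Construction of the rule.* Let $h(x)$ be the Lebesgue measure of $K\cap[d'(x),d(x))$, and put $d^*=d-h$. Then (4.1) holds, and $d^*\ne d$ by (4.4). Among sets of measure $h$ lying below $d$, the interval $[d-h,d]$ maximizes the integral of the nondecreasing function $\sigma(t-\theta)$. So by (2.2),
$$L(\theta,d)-L(\theta,d^*)\ge\int_{K\cap[d',d)}\sigma(t-\theta)\,dt .$$
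Taking expectations gives $R(\theta,d)-R(\theta,d^*)\ge-D(\theta)\ge0$. Thus $d$ is excessive at $\beta$. ∎

The two corollaries are stated under the assumptions of Theorem 4.3.

**Corollary 4.4.** Let $d$ be admissible with finite risk. If a monotone rule $\tilde d$ satisfies
$$\min(d,T')\le\tilde d\le\max(d,T'')$$
for some $T',T''\in(\alpha,\beta)$, then $\tilde d$ is admissible.

*Proof.* The risk of $\tilde d$ is finite. Suppose that $\tilde d$ is excessive at $\beta$, and let $\tilde d-h$ be an improvement as in (4.1) with $T=T''$. Where $h>0$ we have $\tilde d>T''$, so $d\ge\tilde d$. By (2.2), subtracting $h$ gains at least as much for $d$ as for $\tilde d$. This contradicts the admissibility of $d$. The other end is treated alike. ∎

**Corollary 4.5.** Let $d$ be admissible with finite risk. Let $\Theta_0$ be a nondegenerate subinterval that is closed in $\Theta$. Then $d$, trimmed to the closure of $\Theta_0$, is admissible for the parameter space $\Theta_0$.

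*Proof.* The trimmed rule is monotone with finite risk. Suppose that it is excessive at the upper end of $\Theta_0$. That end is then not in $\Theta_0$, so it equals $\beta$. Take $T$ interior to $\Theta_0$. The two rules agree wherever either exceeds $T$, so the improvement (4.1) can be applied to $d$ itself. It does not raise the risk for $\theta\ge T$ and lowers it for $\theta\le T$, a contradiction. The lower end is treated alike. ∎

## 5. Specific families

**Lemma 5.1.** For $X\sim B(n;\theta)$, $0\le\theta\le1$, and a linear loss, the admissible rules are exactly the monotone rules.

*Proof.* Risks are continuous, so we may take $\Theta=(0,1)$. Let $h\ge0$ be bounded and nonzero, and let $j$ be the smallest point with $h(j)>0$. As $\theta\downarrow0$,
$$\frac{R(\theta,d+h)-R(\theta,d)}{\Pr_\theta(X=j)}\to(1-\gamma)h(j)>0.$$
So no rule is excessive at 0, and by symmetry none is excessive at 1. Apply Theorem 4.3. ∎

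Next let $X=\theta+Z$, where $Z$ has a positive, strictly log-concave density $f$ on $\mathbb R$. Then (A1)–(A3) hold, and $E e^{\varepsilon|Z|}<\infty$ for small $\varepsilon$. For a linear loss, choose the origin so that $\Pr(Z>0)=\gamma$. Put
$$\rho=E\,L(0,Z),\qquad\kappa=\rho/f(0).$$
Admissibility of $X$ itself goes back to Fox and Rubin [8], and boundaries of order $1/x$ are predicted by the heuristics of Brown [4]. The proof below uses the limiting Bayes method of Blyth [3]. By Theorem 4.3 it is needed only for large $x$ and for changes in one direction.

**Theorem 5.2.** In this location family let $\Theta$ be $\mathbb R$ or a closed half-line, and let $d$ be monotone with finite risk.

(i) If $\limsup x(d(x)-x)<\kappa$ as $x$ tends to each infinite end of $\Theta$, then $d$ is admissible.

(ii) If $\liminf x(d(x)-x)>\kappa$ at some infinite end of $\Theta$, then $d$ is inadmissible.

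*Proof.* By symmetry it suffices to treat the end $+\infty$. As $y\to0$,
$$E\sigma(Z+y)=f(0)y+o(y),\qquad E[Z\sigma(Z+y)]\to\rho.\tag{5.1}$$

(i) Choose $c\in(0,\kappa)$ with $d(x)\le x+c/x$ for large $x$, and choose $\lambda\in(c/\kappa,1)$. Put
$$\pi_\varepsilon(\theta)=(\theta^+)^\lambda e^{-\varepsilon\theta},\qquad B_x(a)=\int L(\theta,a)f(x-\theta)\pi_\varepsilon(\theta)\,d\theta .$$
The function $B_x$ is convex. By (5.1), as $y$, $\varepsilon$ and $1/x$ tend to 0,
$$\frac{B_x'(x+y)}{\pi_\varepsilon(x)}=E\big[\sigma(Z+y)\,((1-Z/x)^+)^\lambda e^{\varepsilon Z}\big]=f(0)y+\rho\Big(\varepsilon-\frac\lambda x\Big)+o\Big(|y|+\varepsilon+\frac1x\Big).$$
Since $cf(0)<\lambda\rho$, there are $x_0$ and $\varepsilon_0$ such that for $x\ge x_0$ and $0<\varepsilon\le\varepsilon_0$,
$$d(x)\le x+c/x,\qquad B_x'(x+c/x)\le2\rho\varepsilon\,\pi_\varepsilon(x),\qquad B_x'(x+c/x-2\kappa\varepsilon)\le0 .$$
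Lowering $d(x)$ therefore reduces $B_x$ by at most $4\kappa\rho\varepsilon^2\pi_\varepsilon(x)$.

Suppose that $d$ is excessive, and take $d^*$ as in (4.1) with $T>\max(d(x_0),0)$. The gain $\Gamma(\theta)=E_\theta[L(\theta,d)-L(\theta,d^*)]$ is nonnegative for all real $\theta$ and positive for $\theta\le T$. Since $d-d^*=O(1+|x|)$, Fubini's theorem gives
$$\int\Gamma\,\pi_\varepsilon\le4\kappa\rho\varepsilon^2\int\pi_\varepsilon=O(\varepsilon^{1-\lambda}).$$
The left side is positive and increases as $\varepsilon\downarrow0$, a contradiction.

(ii) Let $d(x)\ge x+c/x$ for $x\ge x_0$, where $c>\kappa$ and $x_0>\sqrt c$. Put $d'(x)=d(x)-(c-\kappa)x^{-1}1\{x\ge x_0\}$. By (2.2),
$$R(\theta,d)-R(\theta,d')\ge\int_\kappa^cE_\theta\big[X^{-1}\sigma(X+v/X-\theta);\,X\ge x_0\big]dv .$$
The function $x+v/x$ is increasing for $x\ge x_0$. So for large $\theta$ the factor $\sigma$ equals $\sigma(Z+y)$, with a nonrandom $y=v/\theta+O(\theta^{-2})$. On $|Z|\le\theta/2$ we have $X^{-1}=\theta^{-1}-Z\theta^{-2}+O(Z^2\theta^{-3})$, and the complementary event is exponentially rare. By (5.1) the right side equals
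$$\theta^{-2}\int_\kappa^c(f(0)v-\rho)\,dv+o(\theta^{-2}),$$
which is positive for large $\theta$. Apply Lemma 4.2. ∎

**Example 5.3.** For absolute error and symmetric $f$, the MLE $\max(X,0)$ of a nonnegative location parameter is admissible. For strictly log-concave $f$ this adds admissibility to the generalized Bayes property found in [12]. On the whole line, every monotone rule with $|d(x)|\le|x|$ for large $|x|$ is admissible. This includes soft thresholding, and the discontinuous pretest or Hodges rule $X1\{|X|>c\}$.

For the last result we need two facts about the median of the gamma distribution with shape $s$ and rate 1. It lies in $(s-\frac13,s)$ [7], and it equals $s-\frac13+o(1)$ as $s\to\infty$ [2].

**Theorem 5.4.** Let $X$ be Poisson with mean $\theta\in(0,\infty)$, and let the loss be absolute error. A monotone rule with finite risk is admissible if $\limsup_{x\to\infty}(d(x)-x)<\frac23$. It is inadmissible if $\liminf_{x\to\infty}(d(x)-x)>\frac23$.

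*Proof.* Take $\gamma=\frac12$. First let $d(x)\ge x+b$ for $x\ge x_0$, with $b>b'>\frac23$. Subtract $b-b'$ at these points. By (2.2), the gain for large $\theta$ is at least
$$\int_{b'}^b\big[\tfrac12-\Pr\nolimits_\theta(X\le\theta-v)\big]dv .$$
With $j=\lfloor\theta-v\rfloor$, this probability is the chance that a gamma variable of shape $j+1$ exceeds $\theta$. Since $\theta\ge j+b'$, it is below $\frac12$ for large $\theta$. Lemma 4.2 gives inadmissibility.

Now let $d(x)\le x+b$ for large $x$, with $\frac16<b<\frac23$. The argument of Lemma 5.1 excludes excess at 0. For the upper end choose $\lambda\in(b-\frac16,\frac12)$. For $0\le\varepsilon\le1$, let $\pi_\varepsilon$ put mass $\theta^{\lambda-1}e^{-\varepsilon\theta}$ on the points $\theta=b,b+1,\dots$. Then
$$B_x(a):=\int L(\theta,a)f(x|\theta)\,\pi_\varepsilon(d\theta)=M\sum_{j\ge0}L(b+j,a)\,g(b+j),$$
where $g$ is the gamma density with shape $x+\lambda$ and rate $1+\varepsilon$, and $M\le Cx^{\lambda-1}(1+\varepsilon)^{-x}$. Here and below, $C$ denotes constants independent of $x$ and $\varepsilon$.

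Let $H$ be the distribution function of $g$, and $\xi$ its median. For large $x$, Stirling's formula gives $g\le Cx^{-1/2}$ and $\int|g''|\le C/x$, and also $g\ge x^{-1/2}/C$ on $[\xi-2,\xi+2]$. If $\bar a$ is the midpoint of the interval of the lattice $b+\mathbb Z$ that contains $a$, the midpoint rule gives
$$B_x'(a)=M\big[H(\bar a)-\tfrac12+O(1/x)\big].$$
This has two consequences for all $x$ beyond some $x_0$.

First, at $\varepsilon=0$ we have $\xi-(x+b-\frac12)>\lambda-b+\frac16>0$. So the slope of $B_x$ just to the left of $x+b$ is negative. For fixed $x$ it remains negative for small $\varepsilon$, and lowering $d(x)$ then gains nothing.

Second, for every $\varepsilon$ we have $x+b-\xi\le C(1+\varepsilon x)$. The slope is nonpositive below $\xi-2$, and at most $CM(1+\varepsilon x)x^{-1/2}$ below $x+b$. Lowering $d(x)$ therefore gains at most
$$Cx^{\lambda-3/2}(1+\varepsilon x)^2(1+\varepsilon)^{-x}\le C'x^{\lambda-3/2},$$
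which is summable in $x$.

If $d$ were excessive, take $d^*$ as in (4.1) with $T>\max(d(x_0),b)$. Dominated convergence gives
$$\limsup_{\varepsilon\downarrow0}\int[R(\theta,d)-R(\theta,d^*)]\,\pi_\varepsilon(d\theta)\le0 .$$
But the integrand is nonnegative, and positive at $\theta=b$. This contradiction and Theorem 4.3 prove admissibility. ∎

Thus $X+b$ is admissible for $0\le b<\frac23$, whereas for squared error it is dominated by $X$ for every $b>0$. The borderline cases in Theorems 5.2 and 5.4 are left open.

## References

[S] The source paper: report on estimation in truncated parameter spaces and randomized response, Tilburg University.

[1] Barnes, L. P., Dytso, A. and Poor, H. V. (2025). Linearity-inducing priors for Poisson parameter estimation under $L^1$ loss. arXiv:2505.21102.

[2] Berg, C. and Pedersen, H. L. (2006). The Chen–Rubin conjecture in a continuous setting. *Methods Appl. Anal.* 13.

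[3] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22.

[4] Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications. *Ann. Statist.* 7.

[5] Brown, L. D., Cohen, A. and Strawderman, W. E. (1976). A complete class theorem for strict monotone likelihood ratio with applications. *Ann. Statist.* 4.

[6] Charras, A. and van Eeden, C. (1991). Bayes and admissibility properties of estimators in truncated parameter spaces. *Canad. J. Statist.* 19.

[7] Chen, J. and Rubin, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.* 4.

[8] Fox, M. and Rubin, H. (1964). Admissibility of quantile estimates of a single location parameter. *Ann. Math. Statist.* 35.

[9] Iwasa, M. and Moritani, Y. (1997). A note on the admissibility of the maximum likelihood estimator for a bounded normal mean. *Statist. Probab. Lett.* 32.

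[10] Karlin, S. (1957). Pólya type distributions, III: admissibility for multi-action problems. *Ann. Math. Statist.* 28.

[11] Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* 27.

[12] Kucerovsky, D., Marchand, É., Payandeh Najafabadi, A. T. and Strawderman, W. E. (2009). On the Bayesianity of maximum likelihood estimators of restricted location parameters under absolute value error loss. *Statist. Decisions* 27.

[13] Moors, J. J. A. (1981). Inadmissibility of linearly invariant estimators in truncated parameter spaces. *J. Amer. Statist. Assoc.* 76.

[14] Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econom.* 16.

[15] Warner, S. L. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.* 60.
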